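\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On Centering of Frames and Optimal Average Block Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case block coherence of a frame depends only on the subspaces spanned by its blocks, but its average block coherence also depends on the orthonormal basis chosen in each block. We ask for the best choice of bases. For $m$ blocks of size $r$ and lower frame bound greater than two, we first observe that the average block coherence is at least $1/(m-1)$, with equality exactly when the blocks sum to zero. We then prove that equality can be attained for every complex frame whose lower frame bound is at least $C\log(2r)$, and for every such real frame with $r\ge2$, where $C$ is an absolute constant. In particular, in every dimension, the vectors of any unit-norm tight frame of sufficiently large constant redundancy can be multiplied by phases so that their sum is exactly zero. Finally, we show that any expansion in such a frame can be replaced by one whose coefficients all have the same modulus, with almost no increase in the largest coefficient.
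\end{abstract}

\section{Introduction}\label{intro}

Block compressed sensing seeks a vector $x$ with few nonzero blocks from measurements $y=Ax$. Let $\FF$ be $\RR$ or $\CC$, and write
$$A=\begin{bmatrix}A_1&\cdots&A_m\end{bmatrix},\qquad A_j\in\FF^{n\times r},\qquad A_j^*A_j=I.$$
We call $A$ a \emph{frame} if the smallest eigenvalue $\rho$ of $AA^*$, its \emph{lower frame bound}, is positive. The frame is \emph{tight} if $AA^*=\rho I$, and then $\rho$ is the redundancy $mr/n$. The guarantees for one-step group thresholding~\cite{BM} are expressed through the worst-case and average block coherence,
$$\mu(A)=\max_{i\ne j}\|A_i^*A_j\|_2,\qquad \nu(A)=\frac1{m-1}\max_i\Big\|\sum_{j\ne i}A_i^*A_j\Big\|_2,$$
where $\|\cdot\|_2$ is the spectral norm. Calderbank, Thompson and Xie~\cite{CTX} studied both quantities. They proposed to reduce $\nu$ by flipping the signs of blocks, and they asked whether $\nu$ has a fundamental lower bound and which frames attain it.

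Signs are only a small part of the available freedom. By a \emph{rotation} of $A$ we mean a frame with blocks $A_jU_j$, where each $U_j$ is unitary (orthogonal if $\FF=\RR$). A rotation has the same subspaces, the same frame operator and the same worst-case block coherence as $A$. Our question is the following: \emph{given the subspaces, what is the least average block coherence among all rotations?} It leads to a basic question about frames. Call $A$ \emph{centered} if $\sum_jA_j=0$. Does every sufficiently redundant tight frame have a centered rotation?

The earlier work that we know of concerns $r=1$. Rotations appear in~\cite{BCM} under the name of wiggling, along with the observation that centered frames have small average coherence. Further advantages of centered frames are described in~\cite{HMT}. Fickus, Jasper, Mixon, Peterson and Watson~\cite{FJMPW} asked which equiangular tight frames (ETFs) have a unimodular vector in their kernel or row space, and treated the harmonic and Steiner families. The Sinkhorn normal form of Idel and Wolf~\cite{IW} centers any union of an even number of complex orthonormal bases. For incidence matrices of graphs, a unimodular kernel vector is a unit vector flow, and these exist under high edge-connectivity~\cite{Tho}. For a general tight frame, the recent proof of the Koml\'os conjecture~\cite{GFL}, applied to the columns of $A^*A$, gives signs with $\nu\le(1+3\sqrt{2\pi\rho})/(m-1)$. It makes the sum of the frame vectors small, but does not make it vanish.

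This paper makes the following contributions.
\begin{enumerate}
\item We note that $\nu(A)\ge1/(m-1)$ whenever $\rho>2$, and that the frames attaining this bound are the centered ones.
\item Our main result is that every frame with $\rho\ge C\log(2r)$ has a centered rotation, unless $\FF=\RR$ and $r=1$. This determines the least average block coherence exactly. The condition involves neither the dimension nor any symmetry or incoherence of the subspaces.
\item For complex frames with $r=1$, we prove that every vector $Ax$ with $\|x\|_\infty\le1-C/\sqrt\rho$ equals $Az$ for some $z$ with unimodular entries.
\item We show by examples that redundancy two is not enough, that the excluded real case is a true exception, and that flipping can fail completely for large blocks.
\end{enumerate}

The rest of this section describes applications and the results we use. Section~\ref{optimal} gives the lower bound and states the main theorem, which is proved in Section~\ref{construction}. Section~\ref{flat} treats expansions of constant modulus, and Section~\ref{examples} contains the examples. One technical lemma is proved in the Appendix.

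\subsection{Applications}

A frame with $\rho\ge C\log(2r)$ that meets the block Welch bound $\mu^2\ge(mr-n)/(n(m-1))$ of~\cite{CTX} still meets it after rotation over $\CC$. It can therefore be made optimal for both coherences at once. In particular, every ETF of sufficiently large constant redundancy has a complex unimodular vector in its kernel. By passing to Naimark complements, every ETF with redundancy sufficiently close to one has such a vector in its row space. This settles the complex form of the problem in~\cite{FJMPW} in these two ranges.

Kashin representations~\cite{LV} are frame expansions whose largest coefficient is small. Constant envelope precoding~\cite{ML} asks for more, namely that all coefficients have equal modulus. Section~\ref{flat} shows that, for any complex unit-norm tight frame, the second requirement increases the largest coefficient by a factor of only $1+O(\rho^{-1/2})$ when $\rho$ is large.

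\subsection{Discrepancy theory: further background}

We use three recent results. The first extends the solution of the Kadison--Singer problem~\cite{MSS} to higher rank. We quote the form given by Bansal, who credits bounds of the same order to Song and Yue and to Kathuria.

\begin{lemma}[Higher-rank Kadison--Singer~{\cite[Theorem 1]{Ban}}]\label{KS}
Let $B_1,\dots,B_m$ be positive semidefinite matrices of rank at most $d$ with $\sum_j\|B_j\|_2B_j\preceq\sigma^2I$. There are signs $s_j$ with $\|\sum_js_jB_j\|_2\le5\sigma\sqrt{\log_2(2d)}$.
\end{lemma}

The other two are due to Akbas and Sra, and rest on the signing theorem of Guo, Fang and Lu~\cite{GFL}.

\begin{lemma}[Fisher information criterion~{\cite[Proposition 3.2]{AS}}]\label{fisher}
Let $\Omega=-\Omega\subset\RR^m$ be open and convex, and let $f\in W^{1,1}(\RR^m)$ be a probability density vanishing outside $\Omega$. Suppose that $\int_{f>0}\nabla f\,\nabla f^T/f\preceq M$, where $M$ is positive definite. Any finite family of vectors $a_j$ with $a_j^TMa_j<1/9$ admits signs with $\sum_js_ja_j\in\Omega$.
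\end{lemma}

\begin{lemma}[Variance--Frobenius bound~{\cite[Theorem 3.4]{AS}}]\label{VF}
There is an absolute constant $C_E$ such that any real symmetric matrices $M_1,\dots,M_m$ admit signs with
$$\Big\|\sum_js_jM_j\Big\|_2\le C_E\Big(\Big\|\sum_jM_j^2\Big\|_2+\max_j\tr M_j^2\Big)^{1/2}.$$
\end{lemma}

These results give approximate solutions of linear equations. To reach exact solutions, we adapt the iteration that Nash used for $C^1$ isometric embeddings~\cite{Nash}.

\section{Optimal average block coherence}\label{optimal}

Let $\cE=\FF^{mr\times r}$, whose elements we write as stacks $X=(X_1,\dots,X_m)$ of $r\times r$ blocks, so that $AX=\sum_jA_jX_j$. We regard all spaces of matrices as real Hilbert spaces, with $\langle X,Y\rangle=\re\tr X^*Y$ and norm $\|\cdot\|_F$. Put $\|X\|_\infty=\max_j\|X_j\|_2$, and let $\cU\subset\cE$ be the set of stacks of unitary blocks.

Let $P$ be the orthogonal projection of $\FF^{mr}$ onto the range of $A^*$. It acts on $\cE$ by left multiplication, as the orthogonal projection onto $\cR=P\cE$. Note that $AX=AY$ if and only if $PX=PY$. The \emph{leverage} of a real subspace $\cL\subset\cE$ is the least $\tau$ such that $\|h_j\|_F^2\le\tau\|h\|_F^2$ for all $h\in\cL$ and all $j$. We write $\e$ for the leverage of $\cR$ and call it the leverage of $A$. It is the largest spectral norm of a diagonal $r\times r$ block of $P$. These definitions apply to any nonzero $A\in\FF^{n\times mr}$. For a frame,
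\begin{equation}\label{lev}
\e=\max_j\|A_j^*(AA^*)^{-1}A_j\|_2\le1/\rho.
\end{equation}

\subsection{Bounds}

\begin{theorem}[Lower bound on average block coherence]\label{lower}
If $A$ is a frame with $\rho>2$, then $\nu(A)\ge1/(m-1)$. Equality holds if and only if $A$ is centered.
\end{theorem}

\begin{proof}
Let $E=(I,\dots,I)\in\cE$. The $i$th block of $(A^*A-I)E$ is $\sum_{j\ne i}A_i^*A_j$. The matrix $A^*A-I$ equals $-I$ on the kernel of $P$, and its eigenvalues on the range of $P$ are at least $\rho-1$. Hence
$$mr(m-1)^2\nu(A)^2\ge\|(A^*A-I)E\|_F^2\ge mr+\rho(\rho-2)\|PE\|_F^2.$$
This proves the bound and shows that equality forces $AE=0$. Conversely, if $AE=0$, then every block of $(A^*A-I)E$ equals $-I$.
\end{proof}

\subsection{Attainment}

\begin{theorem}[Centering]\label{main}
There is an absolute constant $C$ with the following property. Suppose that $\FF=\CC$ or $r\ge2$, and let $A$ be a frame with $\rho\ge C\log(2r)$. Then $A$ has a centered rotation, and the least average block coherence among its rotations is exactly $1/(m-1)$.
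\end{theorem}

By (\ref{lev}) and Theorem~\ref{lower}, this follows from the case $X=0$ of the next result, in which the blocks of $A$ need not be orthonormal.

\begin{theorem}[Unitary solutions]\label{general}
There is an absolute constant $c>0$ such that the following hold for every nonzero $A\in\FF^{n\times mr}$ with $\e\log(2r)\le c$.
\begin{enumerate}
\item[(a)] If $\FF=\CC$ or $r\ge3$, then for every $X\in\cE$ with $\|X\|_\infty\le c$ there is $U\in\cU$ with $AU=AX$.
\item[(b)] If $\FF=\RR$ and $r=2$, then there is $U\in\cU$ with $AU=0$.
\end{enumerate}
\end{theorem}

\section{Construction of the bases}\label{construction}

We first find an approximate solution at which the linearized equation is well conditioned, and then correct it. For $Z\in\cE$ with invertible blocks, let
$$\cT_Z=\{W\in\cE:\ Z_j^*W_j+W_j^*Z_j=0\text{ for all }j\}.$$
The orthogonal complement of $\cT_Z$ consists of the stacks $(Z_jH_j)_j$ with $H_j=H_j^*$. The orthogonal projection $Q_Z$ onto $\cT_Z$ acts on each block separately. We measure conditioning by
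$$\kappa(Z)=\min\{\|Q_Zh\|_F:\ h\in\cR,\ \|h\|_F=1\}\le1.$$
For $U\in\cU$ we have $\|Q_Uh\|_F^2=\sum_j\|\sk(U_j^*h_j)\|_F^2$, where $\sk M=(M-M^*)/2$. Moreover,
\begin{equation}\label{stable}
\kappa(Z)\ge\kappa(U)-2\|Z-U\|_\infty\qquad\text{if }\|Z-U\|_\infty\le1/2.
\end{equation}
To see this, write $h=Q_Zh+(Z_jH_j)_j$ with $\|h\|_F=1$. The singular values of each $Z_j$ are at least $1/2$, so $\|H\|_F\le2$, and $\|Q_Uh\|_F\le\|h-(U_jH_j)_j\|_F\le\|Q_Zh\|_F+2\|Z-U\|_\infty$.

\subsection{Approximate centering}

Call a random matrix $\xi\in\FF^{r\times r}$ \emph{$b$-diffuse} if $\|\xi\|_2\le b$ almost surely and
$$\EE\exp\big(r\langle a,\xi\rangle^2/b^2\big)\le2\qquad\text{whenever }\|a\|_F\le1.$$
A Haar unitary or orthogonal matrix $V$ is $3$-diffuse, by a standard comparison. Let $\Gamma=V|\Gamma|$ be the polar decomposition of a standard Gaussian matrix. Its factors are independent and $\EE|\Gamma|=\gamma I$. Since $\EE\tr|\Gamma|^2=r^2$ and $\EE\tr|\Gamma|^4\le3r^3$, H\"older's inequality gives $\gamma^2\ge r/3$. Now apply Jensen's inequality to $V=\EE[\Gamma\mid V]/\gamma$.

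The following lemma is proved in the Appendix.

\begin{lemma}[Selection]\label{select}
Given $b$ and $N$, there is a constant $C_{b,N}$ with the following property. Let $\Pi$ be the orthogonal projection onto a real subspace of $\cE$ with leverage at most $\tau$. Let $(\xi_j^1,\dots,\xi_j^N)$, $1\le j\le m$, be independent random tuples whose entries are $b$-diffuse. With positive probability, for every map $l:\{1,\dots,m\}\to\{1,\dots,N\}$ there are signs $s_j$ such that
$$\big\|\Pi\,(s_j\xi_j^{l(j)})_j\big\|_\infty\le C_{b,N}\sqrt\tau.$$
\end{lemma}

We will use the map $l$ to make $\kappa$ large. This requires a bounded list of alternatives for each block.

\begin{lemma}\label{options}
Suppose that $\FF=\CC$ or $r\ge2$, and let $N=512$. There are unitary $O_1,\dots,O_N\in\FF^{r\times r}$ such that
$$\frac1N\sum_l\|\sk(O_l^*M)\|_F^2\ge\frac18\|M\|_F^2\qquad\text{for all }M\in\FF^{r\times r}.$$
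\end{lemma}

\begin{proof}
Over $\CC$, take $I$ and $\ii I$ equally often. The average is then $\|M\|_F^2/2$.

Over $\RR$, write $r=2p+3q$ with $p,q\ge0$. Let $O=(O'\otimes I_p)\oplus(O''\otimes I_q)$, where $(O',O'')$ is uniform among the $8\cdot48=384$ pairs of signed permutation matrices of sizes $2$ and $3$. A uniform signed permutation matrix $S$ of size $d$ has mean zero and satisfies $\EE S_{ab}S_{a'b'}=\delta_{aa'}\delta_{bb'}/d$. So the off-diagonal blocks of $\EE\,O^TMO^T$ vanish, and its diagonal blocks are partial transposes of those of $M$, divided by $2$ and $3$ respectively. Thus $\|\EE\,O^TMO^T\|_F\le\|M\|_F/2$, and
$$\EE\|\sk(O^TM)\|_F^2=\tfrac12\big(\|M\|_F^2-\EE\tr(O^TMO^TM)\big)\ge\tfrac14\|M\|_F^2.$$
Append $128$ copies of $I$ to these $384$ matrices.
\end{proof}

\begin{lemma}[Starting point]\label{start}
There are absolute constants $c_1,C_1>0$ such that, if $\FF=\CC$ or $r\ge2$, and $\e\log(2r)\le c_1$, then some $U\in\cU$ satisfies $\kappa(U)\ge1/4$ and $\|PU\|_\infty\le C_1\sqrt\e$.
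\end{lemma}

\begin{proof}
Apply Lemma~\ref{select} with $\Pi=P$ and $\xi_j^l=V_jO_l$, where the $V_j$ are independent Haar matrices, and fix an outcome for which its conclusion holds. Let $B_j^l$ be the positive semidefinite operator on $\cR$ with quadratic form $\|\sk(O_l^*V_j^*h_j)\|_F^2$, and let $B_j=\bigoplus_lB_j^l$. Then $\|B_j\|_2\le\e$, $\sum_jB_j\preceq I$, and $B_j$ has rank at most $2Nr^2$.

By Lemma~\ref{KS}, every subfamily of the $B_j$ splits into two parts whose sums differ by at most $\eta=5\sqrt{\e\log_2(4Nr^2)}$ in norm. Nine rounds of splitting give a partition $J_1,\dots,J_N$ of the indices with
$$\Big\|\sum_{j\in J_l}B_j-\frac1N\sum_jB_j\Big\|_2\le\frac\eta2+\frac\eta4+\cdots\le\eta.$$
Put $l(j)=l$ for $j\in J_l$. By Lemma~\ref{options}, for small enough $c_1$,
$$\sum_jB_j^{l(j)}\succeq\frac1N\sum_{l,j}B_j^l-N\eta I\succeq\Big(\frac18-N\eta\Big)I\succeq\frac1{16}I.$$
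Hence the stack $U_j=s_jV_jO_{l(j)}$ has $\kappa(U)\ge1/4$ for every choice of signs. Take the signs given by Lemma~\ref{select}.
\end{proof}

\subsection{Exact correction}

A lower bound on $\kappa$ lets us solve the linearized equation with control in $\|\cdot\|_F$. Newton's method would need control in $\|\cdot\|_\infty$, and comparing these norms loses a factor that grows with $m$. We use the quadratic term instead. If $W\in\cT_Z$, then
\begin{equation}\label{pyth}
(Z_j+W_j)^*(Z_j+W_j)=Z_j^*Z_j+W_j^*W_j.
\end{equation}
As in Nash's iteration, we start with blocks that are slightly too short, and repeatedly fill a fixed fraction of the defect by such perpendicular steps. All steps will lie in the kernel of $P$. The next lemma supplies candidate steps.

\begin{lemma}\label{gauss}
There is an absolute integer $k$ with the following property. Suppose that $\FF=\CC$ or $r\ge3$, and let $S\in\FF^{r\times r}$ be self-adjoint with $0.65I\preceq S\preceq0.85I$. There is a mean-zero Gaussian matrix $K=-K^*$ with $\EE\langle a,K\rangle^2\le12\|a\|_F^2/r$ for all $a$, whose independent copies $K^1,\dots,K^k$ satisfy
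\begin{equation}\label{good}
\Big\|\frac1k\sum_{l=1}^k(K^l)^*K^l-S\Big\|_2\le\frac1{100}
\end{equation}
with probability at least $1/2$.
\end{lemma}

\begin{proof}
We first arrange that $\EE K^*K=S$. Over $\CC$, let $G$ be a standard Gaussian vector in the space of Hermitian matrices, so that $\EE GSG=(\tr S)I$. Take $K=\ii(\tr S)^{-1/2}S^{1/2}GS^{1/2}$.

Over $\RR$, work in an eigenbasis of $S$, with eigenvalues $d_p$. Let the entries $K_{pq}=-K_{qp}$, $p<q$, be independent with variances
$$v_{pq}=\frac1{r-2}\Big(d_p+d_q-\frac{\tr S}{r-1}\Big).$$
Since $1.3\le d_p+d_q\le1.7$ and $\tr S/(r-1)\le1.275$, we have $0\le v_{pq}\le6/r$. Also $\sum_{q\ne p}v_{pq}=d_p$, as required. In both cases the stated variance bound follows directly.

For a unit vector $u$, the Gaussian vector $(K^1u,\dots,K^ku)$ has covariance at most $(12/r)I$ and mean squared norm $k\,u^*Su\le k$. By Bernstein's inequality~\cite{Ver}, its squared norm differs from the mean by more than $k/200$ with probability at most $2e^{-c'kr}$, where $c'>0$ is absolute. A union bound over a $1/4$-net of the unit sphere with at most $9^{2r}$ points gives (\ref{good}) when $k$ is a large enough constant.
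\end{proof}

\begin{lemma}[Exact correction]\label{nash}
There is an absolute constant $0<c_0<1$ with the following property. Suppose that $\FF=\CC$ or $r\ge3$. Let $U\in\cU$ satisfy $\kappa(U)\ge\kappa>0$, and suppose that $\e\le c_0\kappa^2$ and $0<\delta\le c_0\kappa^2$. For every $Z\in\cE$ with
$$\|Z-\sqrt{1-\delta}\,U\|_\infty\le\delta/30$$
there is $U'\in\cU$ with $PU'=PZ$.
\end{lemma}

\begin{proof}
Call $Y\in\cE$ \emph{$t$-short} if $\|I-Y_j^*Y_j-tI\|_2\le t/10$ for all $j$. The given $Z$ is $\delta$-short, and $\|Z-U\|_\infty\le2\sqrt\delta$. We run one stage for each $t=\delta,\delta/4,\delta/16,\dots$. A stage turns a $t$-short stack into a $(t/4)$-short stack by adding $k$ steps $W$, each with $PW=0$ and $\|W\|_\infty\le2\sqrt t$. By induction, every stack $Y$ encountered satisfies
\begin{equation}\label{near}
\|Y-U\|_\infty\le2\sqrt\delta+4k\sqrt\delta\le6k\sqrt{c_0}\,\kappa\le\kappa/4,
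\end{equation}
provided $c_0$ is small. In particular $\|Y_j^{-1}\|_2\le2$, and $\kappa(Y)\ge\kappa/2$ by (\ref{stable}).

\emph{Candidate steps.} Suppose a stage begins at a $t$-short stack $Y^0$. Put
$$S_j=t^{-1}\big(I-(Y_j^0)^*Y_j^0\big)-\tfrac14I,$$
so that Lemma~\ref{gauss} applies to $S_j$. We choose matrices $K_j^1,\dots,K_j^k$ for block $j$, one in each step. Let $\pi_j^l$ be the probability of (\ref{good}) for $S_j$ when the first $l$ matrices have their chosen values and the rest are independent Gaussians. We maintain $\pi_j^l\ge2^{-l-1}$, which holds for $l=0$.

In step $l$, the Gaussian average of $\pi_j^l$ over $K_j^l$ is $\pi_j^{l-1}\ge2^{-l}$. So the set of choices of $K_j^l$ for which $\pi_j^l\ge2^{-l-1}$ has probability at least $2^{-l-1}$. Draw $K_j^l$ from the Gaussian law conditioned on this set, independently for different $j$. Every such choice can be completed to a tuple satisfying (\ref{good}), so $\|K_j^l\|_2\le\sqrt k$.

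Let $Y$ be the current stack, and put $\xi_j=(Y_j^*)^{-1}K_j^l$. Before conditioning, $\langle a,\xi_j\rangle$ is Gaussian with variance at most $48/r$ when $\|a\|_F\le1$, so $\EE\exp(r\langle a,\xi_j\rangle^2/128)\le2$. After conditioning, this expectation is at most $2^{k+2}$. By Jensen's inequality, $\xi_j$ is $b$-diffuse with the absolute constant $b=\sqrt{128(k+2)}$.

\emph{Moving the step into the kernel.} Let $\Pi$ be the orthogonal projection onto $\cL=Q_Y\cR\subset\cT_Y$. For $h\in\cR$,
$$\|(Q_Yh)_j\|_F^2\le\|h_j\|_F^2\le\e\|h\|_F^2\le4\e\kappa^{-2}\|Q_Yh\|_F^2,$$
so $\cL$ has leverage at most $4c_0$. Lemma~\ref{select} with $N=1$ gives admissible choices of the $K_j^l$ and signs $s_j$ such that $\xi=(s_j\xi_j)_j$ satisfies $\|\Pi\xi\|_\infty\le2C_{b,1}\sqrt{c_0}$. Take the step
$$W=\sqrt{t/k}\,(\xi-\Pi\xi).$$
Since $\xi\in\cT_Y$, we have $W\in\cT_Y$ and $W\perp\cL$. Hence $\langle W,h\rangle=\langle W,Q_Yh\rangle=0$ for all $h\in\cR$, which means that $PW=0$.

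\emph{The effect of a stage.} We have $\|(Y_j^*)^{-1}-U_j\|_2\le2\|Y_j-U_j\|_2$. Together with (\ref{near}), this gives
$$W_j=\sqrt{t/k}\,(s_jU_jK_j^l+F_j),\qquad\|F_j\|_2\le\eta:=(12k^{3/2}+2C_{b,1})\sqrt{c_0}.$$
Choose $c_0$ so that $2\sqrt k\,\eta+\eta^2\le1/100$. Then $\|W\|_\infty\le2\sqrt t$, and
$$\Big\|W_j^*W_j-\frac tk(K_j^l)^*K_j^l\Big\|_2\le\frac t{100k}.$$
After $k$ steps we have $\pi_j^k>0$, so the chosen matrices satisfy (\ref{good}) for every $j$. By (\ref{pyth}), the stage adds $tS_j$ to $(Y_j^0)^*Y_j^0$, up to an error of norm at most $t/50<t/40$. The resulting stack is therefore $(t/4)$-short.

The norms of the steps are summable, so the stacks converge to some $U'$. Its blocks are unitary and $PU'=PZ$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{general}]
For (a), take $U$ from Lemma~\ref{start}, let $\kappa=1/4$ and $\delta=c_0/16$, and put
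$$Z=X+\sqrt{1-\delta}\,(U-PU).$$
Then $PZ=PX$. For small enough $c$ we have $\e\le c_0\kappa^2$ and $\|Z-\sqrt{1-\delta}\,U\|_\infty\le c+C_1\sqrt\e\le\delta/30$. Lemma~\ref{nash} gives the result.

For (b), replace $A$ by a real matrix with orthonormal rows and the same row space. Write $A_j=[\,a_j\ \ b_j\,]$, so that $\|A_j\|_2^2\le\e$. The matrices $B_j=(a_j+\ii b_j)(a_j+\ii b_j)^*$ satisfy $\|B_j\|_2\le2\e$ and $\sum_j(B_j+\overline{B_j})=2I$. Lemma~\ref{KS} gives signs with $\|\sum_js_jB_j\|_2\le10\sqrt\e\le1/2$. For $v_j=a_j+\ii s_jb_j$ we obtain
$$\sum_jv_jv_j^*=I+\frac12\sum_js_j(B_j-\overline{B_j})\succeq\frac12I.$$
The complex matrix with columns $v_j$ thus has leverage at most $4\e$. After decreasing $c$, part (a) with $r=1$ gives unimodular $z_j$ with $\sum_jz_jv_j=0$. Finally, $[\,\re(z_jv_j)\ \ \im(z_jv_j)\,]=A_jU_j$ for an orthogonal matrix $U_j$, and so $AU=0$.
\end{proof}

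\section{Expansions of constant modulus}\label{flat}

For $r=1$, the constant $c$ that bounds $\|X\|_\infty$ in Theorem~\ref{general} can be brought close to its obvious limit of one.

\begin{theorem}[Constant modulus]\label{convex}
There is an absolute constant $C$ with the following property. Let $r=1$, and let $A\in\CC^{n\times m}$ be nonzero with leverage $\e$. For every $x\in\CC^m$ with $\|x\|_\infty\le1-C\sqrt\e$ there is $z\in\CC^m$ with $Az=Ax$ and $|z_1|=\dots=|z_m|=1$.
\end{theorem}

In geometric terms, the Minkowski sum of the circles $\{zA_j:|z|=1\}$ contains $1-C\sqrt\e$ times its own convex hull whenever $C\sqrt\e\le1$.

\begin{proof}
Put $C_2=3C_E$. We claim that any complex numbers $p_j,q_j$ of modulus at most one admit signs with
\begin{equation}\label{round}
\|P(s_jp_j)_j\|_\infty\le C_2\sqrt\e,\qquad\Big|\re\sum_js_j\overline{q_j}h_j^2\Big|\le C_2\sqrt\e\,\|h\|_F^2\quad(h\in\cR).
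\end{equation}
Let $M_j$ be the direct sum of two real symmetric operators. The first is the diagonal matrix listing the real and imaginary parts of $P_{ij}p_j$, $1\le i\le m$. The second acts on $\cR$ and has quadratic form $\re(\overline{q_j}h_j^2)$. It has rank at most two and norm at most $\e$, and its square has quadratic form at most $\e|h_j|^2$. The rows and columns of $P$ have squared norm at most $\e$. Hence $\sum_jM_j^2\preceq\e I$ and $\tr M_j^2\le3\e$, and Lemma~\ref{VF} proves the claim.

We may assume that $\gamma:=C\sqrt\e\le1$. Let $\kappa^2=\gamma/8$, $\delta=c_0\kappa^2$ and $w=x/\sqrt{1-\delta}$, so that $\|w\|_\infty\le1-\gamma/2$. Choose $\theta$ with $\cos\theta=1-\gamma/2$, and note that $|\cos2\theta|\le1-\gamma/2$. Write $w_j=\omega_j\cos\theta\cos\theta_j$ with $|\omega_j|=1$. For signs $s_j,s_j'$, put $u_j=\omega_je^{\ii(s_j\theta+s_j'\theta_j)}$ and consider the passages
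$$\big(w_j,\ \omega_j^2\cos2\theta\cos2\theta_j\big)\ \longrightarrow\ \big(\omega_je^{\ii s_j\theta}\cos\theta_j,\ \omega_j^2e^{2\ii s_j\theta}\cos2\theta_j\big)\ \longrightarrow\ (u_j,\ u_j^2).$$
In each passage, the increment is the new sign times a pair of numbers of modulus at most one that are already determined. Choose first $s$ and then $s'$ by (\ref{round}). Then $\|P(u-w)\|_\infty\le2C_2\sqrt\e$. For $h\in\cR$ of norm one,
$$\|Q_uh\|_F^2=\frac12\Big(1-\re\sum_j\overline{u_j}^{\,2}h_j^2\Big)\ge\frac\gamma4-C_2\sqrt\e.$$
For large enough $C$ we therefore have $\kappa(u)\ge\kappa$, $\e\le c_0\kappa^2$ and $2C_2\sqrt\e\le\delta/30$. Apply Lemma~\ref{nash} to $Z=\sqrt{1-\delta}\,(u-P(u-w))$, which satisfies $PZ=Px$.
\end{proof}

\section{Examples}\label{examples}

Our first example shows that redundancy two is not enough, for any $r$. Let $A=T\otimes I_r$, where $T$ is a complex $2\times4$ ETF. A Naimark complement of $T$ is again a $2\times4$ ETF, with unit columns $w_j$, and the matrices $w_jw_j^*$ span $\CC^{2\times2}$. If $AU=0$, then $U_j=(w_j^*\otimes I_r)Y$ for some $Y\in\CC^{2r\times r}$. If each $U_j$ is also unitary, then $Y^*(M\otimes I_r)Y=(\tr M)I_r$ for all $M\in\CC^{2\times2}$. The two square halves of $Y$ are then unitary and satisfy $Y_1^*Y_2=0$, which is impossible.

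Next, the case $\FF=\RR$, $r=1$ has to be excluded however large the redundancy is. An odd number of copies of the standard basis form a tight frame in which every signed sum has odd coordinates.

Finally, rotations cannot be replaced by flips when the blocks are large. Let $q\ge2$ and $r=2^q$. For $1\le j\le q$, let $D_j$ be the diagonal matrix indexed by $\sigma\in\{\pm1\}^q$ whose entry at $\sigma$ is $\sigma_j$. The $m=2q$ blocks $e_1\otimes D_j$ and $e_2\otimes D_j$ form a tight frame for $\CC^{2r}$. For any signs $s$, the matrix $\sum_{j\ne i}s_is_jD_iD_j$ has entry $q-1$ at $\sigma=s$. So every flipping has $\nu=(q-1)/(2q-1)$, which tends to $1/2$. In contrast, the rotation $U_j=e^{2\pi\ii j/q}D_j$ centers the frame. For $q\ge6$, this example also contradicts the bound $\nu\le(\sqrt m+1)/(m-1)$ stated for the flipping algorithm in~\cite{CTX}. The argument there applies the parallelogram law to the spectral norm, which is valid for $r=1$ but not in general.

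\section{Conclusion}

Once the lower frame bound exceeds $C\log(2r)$, the least average block coherence of a family of subspaces is $1/(m-1)$, whatever the subspaces are, apart from real lines. In this range, a designer can choose the subspaces for their worst-case block coherence alone and choose the bases afterwards.

Our proof is existential, and we have not optimized its constants. For complex unit-norm tight frames with $r=1$, the redundancy needed for centering is bounded and exceeds two, but we do not know whether every redundancy above two suffices. The factor $\log(2r)$ enters only through the use of Lemma~\ref{KS} in Lemma~\ref{start}, and we do not know whether it is necessary.

\appendix[Proof of Lemma~\ref{select}]

We begin with a scalar estimate. Its proof follows the pattern of~\cite{GFL,AS}. It uses the cosine-squared profile from~\cite{GFL}, which is credited there to Smirnov and Vershynin.

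\begin{lemma}\label{scalar}
Let $c_\alpha\in\RR^m$ be finitely many vectors of Euclidean norm at most one, with $\sum_\alpha c_{\alpha j}^2\le D$ for all $j$, where $D\ge1$. There is $s\in\{\pm1\}^m$ with $|\langle c_\alpha,s\rangle|\le13\sqrt{\log(8D)}$ for all $\alpha$.
\end{lemma}

\begin{proof}
Discard any zero vectors and let $\Delta=\sqrt{2\log(8D)}$. Let $\phi(t)$ equal $1$ for $|t|\le\Delta$, equal $\cos^2(|t|-\Delta)$ for $\Delta<|t|<\Delta+\pi/2$, and vanish otherwise. This function is even and log-concave, and its derivative is Lipschitz. Let $f$ be the probability density proportional to $e^{-\|x\|_2^2/2}\prod_\alpha\phi(\langle c_\alpha,x\rangle)$. It belongs to $W^{2,1}(\RR^m)$ and is positive exactly on
$$\Omega=\{x:\ |\langle c_\alpha,x\rangle|<\Delta+\pi/2\text{ for all }\alpha\}.$$
Put $\psi=-\log\phi$. Since $\int\nabla^2f=0$,
$$\int_\Omega\frac{\nabla f\,\nabla f^T}f=\int_\Omega f\,\nabla^2(-\log f)=I+\sum_\alpha\EE_f\big[\psi''(\langle c_\alpha,x\rangle)\big]\,c_\alpha c_\alpha^T.$$

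Let $f_\alpha$ be the probability density obtained by omitting the factor indexed by $\alpha$. By Pr\'ekopa's theorem~\cite{Pre}, its marginal in the direction of $c_\alpha$ is a standard Gaussian density multiplied by an even log-concave function, which is nonincreasing away from zero. Hence
$$p_\alpha:=\PP_{f_\alpha}\{|\langle c_\alpha,x\rangle|>\Delta\}\le2e^{-\Delta^2/2}=\frac1{4D}.$$
The product $\phi\psi''$ equals $0$ for $|t|<\Delta$ and $2$ for $\Delta<|t|<\Delta+\pi/2$. It follows that $\EE_f\psi''(\langle c_\alpha,x\rangle)\le2p_\alpha/(1-p_\alpha)\le1/D$. Lemma~\ref{fisher} thus applies with $M=I+D^{-1}\sum_\alpha c_\alpha c_\alpha^T$, whose diagonal entries are at most $2$, and with $a_j=e_j/5$. We obtain $s/5\in\Omega$, and $5(\Delta+\pi/2)\le13\sqrt{\log(8D)}$.
\end{proof}

To prove Lemma~\ref{select}, we test the spectral norm on a net. The exponential size of the net costs a factor $\sqrt r$ in Lemma~\ref{scalar}, which diffuseness repays. To make this work for all blocks at once, we apply the Lov\'asz local lemma at several scales, following an idea of Harvey~\cite{Har}.

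\begin{proof}[Proof of Lemma~\ref{select}]
By scaling, assume that $b=1$. Fix a $1/4$-net of the unit sphere of $\FF^r$ with at most $9^{2r}$ points. Let $R_iX=X_i$, so that $R_i\Pi$ has operator norm at most $\sqrt\tau$. For $\alpha=(i,u,v)$ with $u,v$ in the net, put
$$a_\alpha=\tau^{-1/2}\,\Pi R_i^*(uv^*)\in\cE,\qquad w_{\alpha j}=\|(a_\alpha)_j\|_F^2.$$
Then $\|\Pi X\|_\infty\le2\sqrt\tau\max_\alpha|\langle a_\alpha,X\rangle|$ for all $X\in\cE$. The map $R_j\Pi$ has real rank at most $2r^2$, so its squared Hilbert--Schmidt norm is at most $2r^2\tau$. Therefore
\begin{equation}\label{sums}
\sum_jw_{\alpha j}\le1,\qquad\sum_\alpha w_{\alpha j}\le9^{4r}\cdot2r^2\le e^{10r}.
\end{equation}

Let $c_{\alpha j}^l=\langle(a_\alpha)_j,\xi_j^l\rangle$ and $g(y)=\min(r^2y^2,r|y|)$. Write $y=c_{\alpha j}^l$ and $w=w_{\alpha j}>0$, so that $\EE\exp(ry^2/w)\le2$. We claim that
\begin{equation}\label{mgf}
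\EE\exp\big(g(y)/(r\omega)\big)\le e^{w/\omega}\quad(\omega\ge w),\qquad\EE\exp g(y)\le e^{rw}.
\end{equation}
The first bound follows from $g(y)\le r^2y^2$ and Jensen's inequality. With $\omega=1/r$, it gives the second when $rw\le1$. When $rw>1$, use $g(y)\le r|y|\le ry^2/w+rw/4$ and $2e^{rw/4}\le e^{rw}$.

For integers $t\ge0$, let
$$J_{\alpha t}=\{j:\ e^{-2(t+1)r}<w_{\alpha j}\le e^{-2tr}\},\qquad W_{\alpha t}=\sum_{j\in J_{\alpha t}}w_{\alpha j}.$$
Put $L=14+\log(4N)$. For each $l$ and each nonempty $J_{\alpha t}$, let $\mathcal B_{\alpha tl}$ be the event
$$\sum_{j\in J_{\alpha t}}g(c_{\alpha j}^l)>r\big(2W_{\alpha t}+Le^{-t}\big).$$
We use (\ref{mgf}), independence and Markov's inequality. For $t=0$, the probability of this event is at most $\exp(-rW_{\alpha0}-Lr)$. For $t\ge1$, taking $\omega=e^{-2tr}$, it is at most $\exp(-e^{2tr}(W_{\alpha t}+Le^{-t}))$. Since $e^{2tr-t}\ge(t+1)r$ for $t\ge1$, in both cases
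\begin{equation}\label{bad}
\PP(\mathcal B_{\alpha tl})\le x_t\exp\big(-e^{-2r}|J_{\alpha t}|\big),\qquad x_t:=e^{-L(t+1)r}.
\end{equation}

Give $\mathcal B_{\alpha tl}$ the weight $x_t$. By (\ref{sums}), the $j$th tuple is involved in at most $Ne^{12(t+1)r}$ events of level $t$. The total weight of the events involving it is therefore at most
$$N\sum_{t\ge0}e^{-(L-12)(t+1)r}\le\tfrac12e^{-2r}.$$
Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$, the product of $1-x$ over the weights $x$ of all events sharing a tuple with $\mathcal B_{\alpha tl}$ is at least $\exp(-e^{-2r}|J_{\alpha t}|)$. Thus (\ref{bad}) verifies the hypothesis of the general local lemma~\cite[Lemma 5.1.1]{AlS}, and with positive probability none of the events occurs.

Fix such an outcome and any map $l$, and write $c_{\alpha j}=c_{\alpha j}^{l(j)}$. Summing over the levels and the $N$ alternatives gives
$$\sum_jg(c_{\alpha j})\le Br\quad\text{for all }\alpha,\qquad B:=N(2+2L).$$
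In each row $\alpha$, the entries with $|c_{\alpha j}|>1/r$ have absolute sum at most $B$, so they contribute at most $B$ under any signing. The remaining entries have squared sum at most $B/r$. In each column the squared sum is at most $re^{10r}$, by (\ref{sums}) and $\|\xi_j^l\|_F^2\le r$. Apply Lemma~\ref{scalar} to the remaining entries, multiplied by $\sqrt{r/B}$, with $D=r^2e^{10r}$. Since $\log(8D)\le13r$, we obtain signs with
$$\max_\alpha\Big|\sum_js_jc_{\alpha j}\Big|\le B+13\sqrt{13B}.$$
The right-hand side depends only on $N$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} W.~U. Bajwa and D.~G. Mixon, ``Group model selection using marginal correlations: The good, the bad and the ugly,'' in \emph{Proc. 50th Allerton Conference}, 2012.

\bibitem{CTX} R.~Calderbank, A.~Thompson and Y.~Xie, ``On block coherence of frames,'' arXiv:1307.7544.

\bibitem{BCM} W.~U. Bajwa, R.~Calderbank and D.~G. Mixon, ``Two are better than one: Fundamental parameters of frame coherence,'' arXiv:1103.0435.

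\bibitem{HMT} S.~B. Heineken, P.~M. Morillas and P.~Tarazaga, ``Balanced frames: A useful tool in signal processing with good properties,'' arXiv:1904.00920.

\bibitem{FJMPW} M.~Fickus, J.~Jasper, D.~G. Mixon, J.~D. Peterson and C.~E. Watson, ``Equiangular tight frames with centroidal symmetry,'' arXiv:1509.04059.

\bibitem{IW} M.~Idel and M.~M. Wolf, ``Sinkhorn normal form for unitary matrices,'' arXiv:1408.5728.

\bibitem{Tho} C.~Thomassen, ``Group flow, complex flow, unit vector flow, and the $(2+\epsilon)$-flow conjecture,'' \emph{J. Combin. Theory Ser. B}, vol.~108, 2014.

\bibitem{GFL} S.~Guo, E.~X. Fang and J.~Lu, ``Vector balancing via directional total variation,'' arXiv:2609.11189.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010.

\bibitem{ML} S.~K. Mohammed and E.~G. Larsson, ``Per-antenna constant envelope precoding for large multi-user MIMO systems,'' \emph{IEEE Trans. Commun.}, vol.~61, 2013.

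\bibitem{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol.~182, 2015.

\bibitem{Ban} N.~Bansal, ``A simple walk for algorithmic Kadison--Singer,'' arXiv:2612.50729.

\bibitem{AS} E.~Akbas and S.~Sra, ``Boolean small-ball inequalities for discrepancy theory,'' arXiv:2609.20785.

\bibitem{Nash} J.~Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol.~60, 1954.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Pre} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{Har} N.~J.~A. Harvey, ``A note on the discrepancy of matrices with bounded row and column sums,'' \emph{Discrete Math.}, vol.~338, 2015.

\bibitem{AlS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

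\end{thebibliography}

\end{document}
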